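# STAGGERED THRESHOLDS FOR ACTIVE ANOMALY DETECTION WITH SWITCHING COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One of $M\ge3$ cells holds a target. An observation costs $c$, a switch costs $s$, and an error costs 1. We ask when the searcher should leave a cell. We assume that confirming the target is faster than eliminating the empty cells, and let $c\to0$ with $s/c$ fixed below an explicit bound that grows like $2^M/M$.

We prove an explicit lower bound on the order-$c$ term of the Bayes risk and compare it with a round-robin policy whose exit thresholds are staggered. For Brownian observations and the uniform prior, this policy is within $(M-2)s+O(c^2\log\frac1c)$ of optimal. From the geometric prior that its first round produces, it is optimal up to $O(c^2\log\frac1c)$.

For discrete observations with a uniform prior, small divergence $D$ and overshoots of order $\sqrt D$, we determine the minimal risk up to $O(c)$, uniformly in $D$. Switching contributes an explicit multiple of $cD^{-1/3}$, whereas the selection rule of the DBS policy pays at least order $cD^{-1/2}$.

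*Index Terms*: Active hypothesis testing, anomaly detection, switching cost.

## 1. INTRODUCTION

Chen, Huang, Feng, Zhao and Hu [1] added a switching cost to the search for one anomalous cell. Their Deterministic Bounded Switching (DBS) policy attains the leading term of the Bayes risk when $s=O(c)$. The switching cost enters DBS only through the choice between two cases. In Case I, DBS moves as soon as another cell takes the lead, however expensive the move is.

How far should the current cell be allowed to fall behind before it is abandoned? First-order theory cannot say, since the leading term does not involve $s$. The answer lies in the term of order $c$, which is a control problem on the whole posterior simplex.

We show that, in an explicit range of costs, this problem has a closed-form stationary solution for Brownian observations. The cells are visited in turn and left at equally spaced levels, so that every switch reproduces the same geometric posterior, rotated by one cell. The lower bound behind this result holds for general observation distributions and depends on them only through the two Kullback–Leibler (KL) divergences.

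**Related Work.** Active testing goes back to Chernoff [2], and Cohen and Zhao [3] gave a deterministic first-order optimal policy for anomaly search. The guarantees with switching cost in [1], [4] and [5] are also first-order. Cyclic scanning by sequential tests appears in Dragalin [6]. Lai et al. [7] search infinitely many independent streams without returning to any, and Ubl et al. [8] approximate the best thresholds for that model with switching cost.

For Brownian observations with free switching, the exact optimality of following the leader is studied in [9]–[11]. We know of no earlier explicit solution through order $c$ for a single target among $M\ge3$ cells with a positive switching cost.

Several ideas below have precedents. Converse bounds that combine entropy with logarithmic potentials are due to Burnashev [12]; see also [13]. Cube-root hysteresis is known from one-dimensional switching problems [14], and evenly staggered states occur in menu-cost models [15]. Our overshoot condition is a version of Wald's [16].

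## 2. PROBLEM FORMULATION

The target is in cell $m\in\{1,\dots,M\}$ with prior probability $\pi_m>0$, where $M\ge3$. One cell is probed at a time. Given the target's location, observations are independent, with density $g$ at the target and $f$ elsewhere. Let $l=\log(g/f)$, let $S_m$ be the sum of the log-likelihood ratios (LLRs) observed in cell $m$, and let $p_m\propto\pi_me^{S_m}$ be the posterior.

A policy $\Gamma=(\phi,\tau,\delta)$ consists of selection, stopping and decision rules, possibly randomized. If $\tau_s$ is its number of switches, its Bayes risk is
$$R(\Gamma)=P_e+c\,\mathbf E\tau+s\,\mathbf E\tau_s .$$
The first cell is chosen freely. Write
$$R_{\rm opt}=\inf_\Gamma R(\Gamma),\qquad \sigma=\frac sc,\qquad A=\frac1{D(g\|f)},\qquad B=\frac1{D(f\|g)} .$$

We assume that both divergences are finite and positive and that $A<(M-1)B$. This is Case I of [1], with strict inequality. Limits $c\to0$ are taken with $f,g,M,\pi,\sigma$ fixed.

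The *overshoot scale* $\varepsilon$ is the smallest number such that, under both $f$ and $g$,
$$\mathbf E\big[((X-y)^+)^4\big]\le\varepsilon^4\,\mathbf P(X>y)\qquad\text{for } X=\pm l\text{ and all }y\ge0. \tag{1}$$
By Hölder's inequality, (1) also holds with the exponent 4 replaced by 1, 2 or 3.

We also consider the *Brownian model*. The probed cell yields $dY=\mu\mathbf 1\{\text{target}\}\,dt+dW$, the cost $c$ is per unit time, and switches occur at stopping times. Here $A=B=1/D$ with $D=\mu^2/2$, and there is no overshoot.

## 3. THE SDT POLICY

Put
$$\kappa=\frac{(A-B)^+}{M-2},\qquad A_1=A-(M-1)\kappa,\qquad B_1=B-\kappa .$$
Then $0<A_1\le B_1$. For a step $\eta>0$, define
$$x=M\eta,\qquad u=\sum_{i=1}^{M-1}e^{-i\eta},\qquad b=\frac1{1+u},\qquad a=be^{-(M-1)\eta},$$
$$\beta=A_1+B_1+\frac{B_1u(e^x-1)+A_1(1-e^{-x})/u}{x}, \tag{2}$$
$$G(\eta)=\beta\eta-B_1x-A_1(1-e^{-x})/u. \tag{3}$$

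Let $\eta_M<\log2$ be the step at which $u=1$. The function $G$ is continuous and vanishes at $0^+$, and Lemma 1 shows that it is positive on $(0,\eta_M]$. **Throughout we assume**
$$0<\sigma\le\sigma_M:=G(\eta_M), \tag{4}$$
and take $\eta$ to be the smallest positive solution of $G(\eta)=\sigma$. Thus $b\le\frac12$. Since $2e^{-\eta_M}=1+e^{-M\eta_M}$, we have $\sigma_M\sim B\,2^M/M$ as $M\to\infty$.

For the uniform prior, the Staggered Descending Threshold (SDT) policy is as follows.

- **Selection.** Visit the cells in the order $1,\dots,M,1,\dots$. The $n$-th visit ends when the sum LLR of the visited cell is at most $t_n=-n\eta$. If this holds on arrival, the visit is empty.
- **Stopping and decision.** Stop and declare the visited cell as soon as its posterior is at least $1-cA$.

Without overshoot, the posterior after $M-1$ visits is a rotation of the *geometric prior*
$$\pi^\eta=(b,\;be^{-\eta},\;\dots,\;be^{-(M-1)\eta}).$$
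From then on, each cell is entered at posterior $b$ and left at posterior $a$. When the prior is $\pi^\eta$, SDT means this continuation, which uses the thresholds $t_n=-\lceil n/M\rceil x$.

## 4. PERFORMANCE ANALYSIS

For $t\in(0,1)$, let $z(t)=\log\frac t{1-t}$, let $h$ be the binary entropy, and put
$$F(t)=\big(B_1(1-t)-A_1t\big)z(t)-\beta h(t),\qquad \psi(t)=F(t)-F(b)-F'(b)(t-b).$$
Define $d$ and $\theta$ by $d(1-t)=d(t)$ and
$$d(t)=\begin{cases}\sigma,&t\le a,\\ \psi(t),&a\le t\le b,\\ 0,&b\le t\le\frac12,\end{cases}\qquad\qquad \theta(t)=\begin{cases}0,&t\le b,\\ \psi(t)-d(t),&t\ge b.\end{cases}$$
Let $H$ be the Shannon entropy, and let
$$U(p)=\sum_{j<k}(p_j-p_k)\log\frac{p_j}{p_k}=-MH(p)-\sum_j\log p_j .$$
The potential of a posterior $p$ and a current cell $J$ is
$$\Phi(p,J)=\beta H(p)-\kappa U(p)+\sum_j\theta(p_j)+d(p_J). \tag{5}$$
Finally, put
$$\alpha=A_1\log u+B_1u+\beta\log b+\kappa(M-1)\big(1+\log(M-1)\big),$$
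$$V(\pi)=A\log\frac1{cA}+\alpha+\min_J\Phi(\pi,J).$$

**Theorem 1 (Lower bound).** *Assume $A<(M-1)B$ and (4). For every positive prior, in the discrete model and in the Brownian model,*
$$R_{\rm opt}\ge cV(\pi)-O\big(c^2\log\tfrac1c\big).$$

**Theorem 2 (Risk of SDT).** *Make the same assumptions. Let $\pi$ be either $\pi^\eta$ or uniform, and put $\nu=0$ in the first case and $\nu=M-2$ in the second.*

*(a) In the Brownian model, $R(\mathrm{SDT})\le cV(\pi)+\nu s+O(c^2\log\frac1c)$. In particular, for the prior $\pi^\eta$, both $R_{\rm opt}$ and $R(\mathrm{SDT})$ equal*
$$\frac cD\Big(\log\frac Dc+u+\log u\Big)+c\beta\eta\sum_{j=1}^M(j-1)\pi^\eta_j+O\big(c^2\log\tfrac1c\big).$$

*(b) In the discrete model, if $\varepsilon\le\eta$, then*
$$R(\mathrm{SDT})\le cV(\pi)+\nu s+C_M\,c\big(B\varepsilon^2+\kappa(\eta^2+\varepsilon)\big)+o(c),$$
*where $C_M$ depends only on $M$.*

For weak signals, the gap between these bounds remains $O(c)$ while the effect of switching grows. Define the following quantity, which does not involve $s$:
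$$V_0=A\log\frac{M-1}{cA}+(M-1)B .$$

**Theorem 3 (Weak signals).** *Fix $M\ge3$, $\sigma>0$ and $K>0$, and take the uniform prior. There are constants $D_0,C>0$, depending only on $M,\sigma,K$, such that the following holds whenever $D:=D(f\|g)\le D_0$ and $\varepsilon^2\le KD$.*

*(a) For all small $c$, both $R_{\rm opt}$ and $R(\mathrm{SDT})$ lie within $Cc$ of*
$$cV_0+c\left(\frac{9M^2(M-2)\,\sigma^2}{32\,D}\right)^{1/3}.$$

*(b) Let $\Gamma_c$ always probe a cell with the largest sum LLR, as DBS does in Case I. Whatever its stopping and decision rules,*
$$\liminf_{c\to0}\Big(\frac{R(\Gamma_c)}c-V_0\Big)\ge\frac{\sigma}{6\sqrt{KD}}.$$

The condition $\varepsilon^2=O(D)$ holds for small Gaussian mean shifts. It also holds for Poisson observations when $\lambda_g$ tends to a fixed $\lambda_f>0$.

*Outline of the proofs.* An observation moves the posterior along the line through the vertex of the probed cell. On each such line, $\Phi$ is a convex function plus a function whose drift is exactly $-1$. A switch lowers $\Phi$ by at most $\sigma$. Hence no policy can lower the potential faster than it pays. In its stationary regime, SDT makes both inequalities tight, apart from overshoot. Full proofs are in the Appendix.

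## 5. NUMERICAL RESULTS

The values below are evaluations of the formulas in the Brownian model, not simulations.

The range (4) is $D\sigma\le0.088$ for $M=3$, $D\sigma\le2.38$ for $M=5$, and $D\sigma\le94.8$ for $M=10$, with each bound rounded down.

Take $M=5$ and $\eta=0.2$, so that $D\sigma\approx0.0514$. For the geometric prior, $DR_{\rm opt}/c-\log(D/c)$ converges to $5.496$. For the uniform prior, it eventually lies between $5.775$ and $5.930$. On the same scale, $V_0$ gives $5.386$, and adding the cube-root term gives $5.768$.

## 6. CONCLUSION

In the range (4), staggered thresholds solve the Brownian problem through order $c$ from the prior $\pi^\eta$. From the uniform prior they lose at most the cost of $M-2$ switches at that order. For weak discrete signals they attain the sharp constant in the cost of switching.

We have not determined the best first round under the uniform prior. For strong discrete signals, the overshoot term in Theorem 2(b) need not be small. Case II and costs above $\sigma_M$ are not treated.

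## APPENDIX

### 1) The Lower Bound on the Bayes Risk

Differentiation gives
$$F'(t)=(\beta-A_1-B_1)z(t)+\frac{B_1}t-\frac{A_1}{1-t},\qquad \psi''(t)=\frac{\omega(t)}{t^2(1-t)^2},$$
where $\omega(t)=\beta t(1-t)-B_1(1-t)-A_1t$.

**Lemma 1.** *For $0<\eta\le\eta_M$:*

1. *$\psi'(a)=\psi'(b)=0$, and $\psi$ decreases strictly on $[a,b]$ from $G(\eta)$ to $0$.*
2. *$-\omega$ is positive and decreasing on $(0,a]$.*
3. *With $\sigma=G(\eta)$, the functions $d$ and $\theta$ are $C^1$, we have $0\le d\le\sigma$, and $\theta$ is convex on $(0,1-a]$.*

*Proof.* We have
$$\frac{1-b}b=u,\qquad \frac{1-a}a=ue^x,\qquad \frac{1-a}{1-b}=e^\eta.$$
So (2) says exactly that $F'(a)=F'(b)$. Integrating by parts,
$$\psi(a)=\int_a^bt\psi''(t)\,dt=\int_a^b\Big(\frac\beta{1-t}-\frac{B_1}{t(1-t)}-\frac{A_1}{(1-t)^2}\Big)dt=G(\eta).$$

The quadratic $\omega$ is strictly concave and $\omega'(\frac12)=B_1-A_1\ge0$, so $\omega$ increases strictly on $[0,\frac12]$. Since $\int_a^b\psi''=0$, it follows that $\omega(a)<0<\omega(b)$ and that $\psi'<0$ on $(a,b)$. This proves items 1 and 2, the smoothness of $d$ and $\theta$, and the bounds on $d$.

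For convexity, note that $\omega(t)-\omega(1-t)=(B_1-A_1)(2t-1)\ge0$ when $t\ge\frac12$. Hence $\omega(1-b)\ge\omega(b)>0$, and by concavity $\theta''=\psi''>0$ on $(b,1-b)$. On $(1-b,1-a)$ we have $\theta''(t)=\psi''(t)-\psi''(1-t)\ge0$. ∎

We also use a smooth version of the potential:
$$\Phi^0(p,J)=\beta H(p)-\kappa U(p)+\psi(p_J).$$

**Lemma 2.** *Let $p'$ be the posterior after one observation of cell $J$, starting from $p$. Then*
$$\mathbf E\,\Phi(p',J)\ge\Phi(p,J)-1,\qquad \mathbf E\,\Phi^0(p',J)=\Phi^0(p,J)-1 .$$
*In the Brownian model, the same holds for observation up to a bounded stopping time $T$, with $1$ replaced by $\mathbf ET$.*

*Proof.* Write $p_J=t$ and $p_k=(1-t)v_k$ for $k\ne J$. The observation leaves $v$ unchanged. The new value $t'$ satisfies $\mathbf Et'=t$ and $z(t')=z(t)+l$.

Let $w(t)=(B(1-t)-At)z(t)$. By Bayes' rule,
$$\mathbf Ew(t')=B(1-t)\,\mathbf E_f[z(t)+l]-At\,\mathbf E_g[z(t)+l]=w(t)-1 .$$
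In the Brownian model, Wald's identity gives $w(t)-\mathbf ET$ instead. All terms are integrable, because both potentials are $O(1+\sum_j|\log p_j|)$. By Jensen's inequality, it suffices to show that $\Phi^0-w$ is affine in $t$ and that $\Phi-w$ is convex in $t$.

Up to affine functions of $t$, we have $H(p)=h(t)$ and $U(p)=((M-1)t-(1-t))z(t)$. Hence $\Phi^0-w$ is affine. It remains to prove convexity of
$$\Phi-\Phi^0=(\sigma-\psi(t))\mathbf 1\{t<a\}+\sum_{k\ne J}\theta\big((1-t)v_k\big). \tag{6}$$
This function is $C^1$ and piecewise $C^2$, so we check its second derivative.

For $t>a$, all arguments of $\theta$ are below $1-a$, and Lemma 1 applies.

For $t<a$, the first term has second derivative $-\omega(t)/(t^2(1-t)^2)>0$. At most one $k$ has $(1-t)v_k>1-a$, and the other terms are convex. If such a $k$ exists, put $r=1-(1-t)v_k\in[t,a)$. Its term has second derivative
$$\frac{v_k^2\,\omega(1-r)}{r^2(1-r)^2}=\frac{\omega(1-r)}{(1-t)^2r^2}\ge\frac{\omega(r)}{(1-t)^2r^2}.$$
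The second derivative of (6) is therefore at least
$$\frac1{(1-t)^2}\Big(\frac{-\omega(t)}{t^2}-\frac{-\omega(r)}{r^2}\Big),$$
which is nonnegative by item 2 of Lemma 1. ∎

**Lemma 3.** *Suppose $p_k=1-r$ with $r\le a$, and let $Q(p)=-\sum_{j\ne k}\log\frac{(M-1)p_j}r$. Then $Q(p)\ge0$, and for every $J$, uniformly in such $p$,*
$$\Phi(p,J)=\Phi^0(p,k)=A\log r+A-\alpha-\kappa Q(p)+O\big(r\log\tfrac1r\big). \tag{7}$$

*Proof.* The AM–GM inequality gives $Q\ge0$. We have $\theta(p_j)=0$ for $j\ne k$, and $d(p_J)=\sigma=d(p_k)$ for every $J$. This gives the first equality.

Direct substitution gives
$$F(b)+(1-b)F'(b)=A_1\log u+B_1u-A_1+\beta\log b.$$
Up to errors $O(r\log\frac1r)$, the value $\psi(1-r)$ is $A_1\log r$ minus this constant, $H(p)$ is zero, and $\sum_j\log p_j$ is $(M-1)\log\frac r{M-1}-Q(p)$. Adding these terms and using $A=A_1+(M-1)\kappa$ gives (7). ∎

**Proof of Theorem 1.** Take any policy of finite risk, and let $J_\tau$ be its last cell. A switch lowers $\Phi$ by at most $\sigma$, since $0\le d\le\sigma$. By Lemma 2, the process
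$$\Phi+\text{elapsed time}+\sigma\cdot(\text{number of switches so far})$$
is a submartingale. Stop it at $\tau\wedge n$ and, in the Brownian model, also at the $n$-th switch. Since $\Phi$ is bounded above, Fatou's lemma as $n\to\infty$ gives
$$\mathbf E[\tau+\sigma\tau_s]\ge\min_J\Phi(\pi,J)-\mathbf E\,\Phi(p(\tau),J_\tau).$$

Moreover, $P_e\ge\mathbf E[1-\max_kp_k(\tau)]$. So it suffices to show that, for all $p$ and $J$, with $r=1-\max_kp_k$,
$$\frac rc-\Phi(p,J)\ge A\log\frac1{cA}+\alpha-O\big(c\log\tfrac1c\big). \tag{8}$$

If $r>a$, the left side is at least $a/c-\sup\Phi$, which suffices for small $c$.

If $r\le a$, use (7) and the inequality $r\log\frac1r\le(r+c)\log\frac1c$, valid for $c<1/e$. For a constant $C$ and $\lambda=\frac1c-C\log\frac1c$, the left side of (8) is at least
$$\lambda r-A\log r-A+\alpha-Cc\log\tfrac1c .$$
Since $\lambda r-A\log r-A\ge A\log(\lambda/A)$, (8) follows. ∎

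### 2) The Risk of the SDT Policy

In this part, $C$ denotes constants depending only on $M$. Let $N$ be the number of visits completed before stopping, including empty ones. Then $\tau_s\le N$.

For $n\le N$, let $O_n\ge0$ be the amount by which the visited cell's sum LLR lies below $t_n$ when visit $n$ ends. Put $O_n=0$ for $n\le0$, and let $\Delta_n=\max(O_{n-M+1},\dots,O_n)$. In the Brownian model all these quantities vanish, and we set $\varepsilon=0$.

**Lemma 4.** *We have $\mathbf EN\le M/\eta$ and $\mathbf E\tau<\infty$. If $\varepsilon\le\eta$, then $\mathbf E\sum_{n\le N}\Delta_n^k\le C\varepsilon^k/\eta$ for $k=2,3$.*

*Proof.* If $N\ge n\ge M$, the target's sum LLR has fallen to $-(n-M+1)\eta$ or below. Under $g$, the process $e^{-S}$ is a martingale, so this event has probability at most $e^{-(n-M+1)\eta}$. Hence $\mathbf EN\le M-1+1/\eta\le M/\eta$.

During visit $n$, every other sum LLR is at most $t_n+x$. Until the visit ends or the policy stops, the current sum LLR therefore stays in an interval whose length does not depend on $n$ or on the past. The mean exit time from such an interval is uniformly bounded, so $\mathbf E\tau<\infty$.

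An empty visit has $O_n=O_{n-M}-x$. A nonempty visit with overshoot $O$, together with the empty visits to that cell that follow it, thus contributes at most
$$\sum_{i\ge0}\big((O-ix)^+\big)^k\le O^k+O^{k+1}/x$$
to $\sum_nO_n^k$. Apply (1) to each observation, conditionally on the past and on the target's location. This gives
$$\mathbf E\sum_{n\le N}O_n^k\le(\varepsilon^k+\varepsilon^{k+1}/x)\,\mathbf EN.$$
Each $O_n$ enters at most $M$ of the maxima $\Delta_n$, which proves the claim. ∎

When visit $n$ ends, let $p^{\rm out}$ be the posterior of the cell just left and $p^{\rm in}$ that of the next cell. Define the loss at this switch by
$$L_n=\sigma+\psi(p^{\rm in})-\psi(p^{\rm out}).$$

**Lemma 5.** *$|L_n|\le\sigma\mathbf 1\{n\le\nu\}+CB(\eta\Delta_n^2+\Delta_n^3)$.*

*Proof.* Write $\psi(t)=\Psi(z(t))$. Then $\Psi$ is a linear combination of $1$, $t$, $z$, $tz$ and $\log(1+e^z)$, where $t=e^z/(1+e^z)$. Its coefficients are at most $CB$ in absolute value. Hence $|\Psi'|\le CB$ and $|\Psi'''|\le CB$ on $\mathbb R$.

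The derivative $\Psi'$ vanishes at $z(a)$ and at $z(b)=z(a)+x$, so $\Psi''$ vanishes somewhere between them. Taylor's theorem gives
$$|\Psi(z_*+y)-\Psi(z_*)|\le CB(\eta y^2+|y|^3),\qquad z_*\in\{z(a),z(b)\}. \tag{9}$$

Define the *ideal* posterior by replacing each visited cell's sum LLR with its latest threshold. The actual and ideal log-odds of any cell differ by at most $\Delta_n$.

For $n>\nu$, the ideal posterior is a rotation of $\pi^\eta$, with outgoing value $a$ and incoming value $b$. Since $\sigma+\psi(b)-\psi(a)=0$, the claim follows from (9).

For $n\le\nu$, the prior is uniform and the ideal weights are $(e^{-\eta},\dots,e^{-n\eta},1,\dots,1)$. Their sum is at least $1/b$ and at most $e^{-n\eta}/a$. So the ideal outgoing and incoming values both lie in $[a,b]$.

Project the two actual values onto $[a,b]$. This moves their log-odds by at most $\Delta_n$, so (9) bounds the change in $\psi$. The projection preserves the inequality $p^{\rm out}\le p^{\rm in}$. By Lemma 1, the loss computed at the projected values lies in $[0,\sigma]$. ∎

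**Proof of Theorem 2.** By Lemma 2, $\Phi^0$ plus elapsed time is a martingale during visits. At the end of visit $n$ it jumps by $L_n-\sigma$.

The function $\Phi^0(\cdot,J)$ is Lipschitz in $S_J$, uniformly in the other sum LLRs, because $\Psi$, $H$ and each $\log p_j$ are. Together with Lemmas 4 and 5, this justifies optional stopping at $\tau$. Writing $r=1-p_\delta(\tau)$, we obtain
$$\frac{R(\mathrm{SDT})}c\le\Phi^0(\pi,1)+\mathbf E\Big[\frac rc-\Phi^0(p(\tau),\delta)\Big]+\mathbf E\sum_{n\le N}L_n. \tag{10}$$

For both priors, all coordinates lie in $[a,b]$ and the first is largest. Hence $\Phi^0(\pi,1)=\min_J\Phi(\pi,J)$. By Lemmas 4 and 5, the last term of (10) is at most $\nu\sigma+CB\varepsilon^2$.

For the middle term, write $r=cAe^{-Y}$ with $Y\ge0$. By (7) and $e^{-Y}+Y-1\le Y^2/2$, this term is at most
$$A\log\frac1{cA}+\alpha+\frac A2\mathbf EY^2+\kappa\,\mathbf EQ(p(\tau))+O\big(c\log\tfrac1c\big).$$

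In the Brownian model, $Y=0$ and $\kappa=0$. This proves the inequality in (a). The formula for $\pi^\eta$ follows from Theorem 1 and the identity $H(\pi^\eta)+\log b=\eta\sum_j(j-1)\pi_j^\eta$.

In the discrete model, put $z_c=z(1-cA)$. Since $-\log(1-t)$ is 1-Lipschitz in $z(t)$, the variable $Y$ is at most the excess of the final log-odds over $z_c$. There are two ways to stop.

- Stops caused by an observation of the declared cell contribute at most $\varepsilon^2$ to $\mathbf EY^2$, by (1).
- A stop on arrival requires $\Delta_N\ge z_c-z(b)$ and has $Y\le\Delta_N$. Such stops contribute at most $\mathbf E\Delta_N^3/(z_c-z(b))=o(1)$, by Lemma 4.

Finally, the log-posteriors of the undeclared cells lie in an interval of length $x+\Delta_N$. Hoeffding's lemma gives $Q\le(M-1)(x+\Delta_N)^2/8$. By Lemma 4,
$$\mathbf EQ\le C(\eta^2+\varepsilon^2/\eta)\le C(\eta^2+\varepsilon).$$
Since $A<(M-1)B$, part (b) follows. ∎

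### 3) Weak Signals

**Proof of Theorem 3(a).** Implied constants here depend only on $M,\sigma,K$. We have $g-f=(f+g)\tanh(l/2)$ and $|y-2\tanh(y/2)|\le|y|^3/12$. Therefore, by (1),
$$|D(g\|f)-D(f\|g)|=\Big|\int(f+g)\big(l-2\tanh\tfrac l2\big)\Big|\le\frac{\varepsilon^3}6 .$$
It follows that $A$, $A_1$ and $B_1$ all equal $B+O(\sqrt B)$, and that $\kappa=O(\sqrt B)$.

Put $\Lambda=(M-1)^2B_1-A_1=M(M-2)B+O(\sqrt B)$. Using $u=e^{-x/2}\sinh\frac{(M-1)\eta}2\big/\sinh\frac\eta2$, we expand
$$\begin{aligned}
\beta&=MB_1+\tfrac{M}{M-1}A_1+O(B\eta^2),\\
G(\eta)&=\tfrac{M\Lambda}{12}\eta^3+O(B\eta^5),\\
u&=(M-1)\big(1-\tfrac M2\eta+\tfrac{M(2M-1)}{12}\eta^2\big)+O(\eta^3),\\
\log u&=\log(M-1)-\tfrac M2\eta+\tfrac{M(M-2)}{24}\eta^2+O(\eta^3),\\
\log(Mb)&=\tfrac{M-1}2\eta-\tfrac{M^2-1}{24}\eta^2+O(\eta^3).
\end{aligned}$$

For small $D$, we have $A<(M-1)B$. Condition (4) also holds, because $\sigma_M$ is of order $B$. The step is
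$$\eta=\Big(\frac{12\,\sigma D}{M^2(M-2)}\Big)^{1/3}\big(1+O(\sqrt D)\big), \tag{11}$$
which exceeds $\varepsilon$.

For the uniform prior, $\Phi(\pi,J)=\beta\log M+\psi(1/M)$, with $0\le\psi(1/M)\le\sigma$. Substituting the expansions into $V(\pi)$, the terms linear in $\eta$ cancel, and
$$V(\pi)=V_0+\frac{M\Lambda}8\eta^2+O(1).$$
By (11), the middle term is $\big(9M^2(M-2)\sigma^2/(32D)\big)^{1/3}+O(1)$. The quantities $\nu\sigma$, $B\varepsilon^2$ and $\kappa(\eta^2+\varepsilon)$ are all $O(1)$. Theorems 1 and 2(b) complete the proof. ∎

**Proof of Theorem 3(b).** It suffices to consider sequences $c\to0$ along which $R(\Gamma_c)/c-V_0$ is bounded above. Along them, $P_e\to0$.

Generate each cell's observations in advance. On $\{\tau\le n\}$, the posterior error probability is at least a positive random variable determined by the first $n$ observations of every cell. Hence $\mathbf P(\tau\le n)\to0$ for each fixed $n$.

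Let $Z$ be the lowest value that any sum LLR attains up to time $\tau$. When the probed cell leads by $y\ge0$, one observation lowers the running minimum by at most $(-l-y)^+$. By (1), the conditional mean of this decrease is at most $\varepsilon\,\mathbf P(-l>y)$. On the event $\{-l>y\}$, the policy must next switch or stop. Summing over time,
$$\mathbf E(-Z)\le\varepsilon(\mathbf E\tau_s+1). \tag{12}$$

Let $T_j$ be the number of its own observations that cell $j$ needs to reach $(-\infty,-1]$. For an empty cell, $T_j$ is almost surely finite. For the target, a change of measure, Jensen's inequality and (1) give
$$\mathbf P_g(T<\infty)=\mathbf E_fe^{S_T}\ge e^{-1-\varepsilon}.$$
If $\sum_jT_j\le n<\tau$, then some cell $j$ has been observed at least $T_j$ times, so $Z\le-1$. Let $c\to0$ and then $n\to\infty$ in (12). For small $D$, this gives
$$\liminf_{c\to0}\mathbf E\tau_s\ge\frac{e^{-1-\varepsilon}}\varepsilon-1\ge\frac1{3\varepsilon}.$$

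Now apply part (a) with $\sigma/2$ in place of $\sigma$, and reduce $D_0$ if necessary. For small $c$, every policy satisfies $P_e/c+\mathbf E\tau+\frac\sigma2\mathbf E\tau_s\ge V_0$. Hence $R(\Gamma_c)/c-V_0\ge\frac\sigma2\mathbf E\tau_s$, and the claim follows from $\varepsilon\le\sqrt{KD}$. ∎
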